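# Variance Reduction through the Learning Rate Alone: Optimal Rates for SGD via Gradient Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** On smooth nonconvex problems, adaptive learning rates for SGD come with the same $T^{-1/4}$ guarantee as a tuned constant one. We determine when a learning rate can do better, and by how much. We give a rule based on gradient alignment under which plain SGD, with one sample per step and no momentum, converges at the rate $\tilde O(T^{-1/3})$. It assumes mean-squared smoothness and bounded noise of fixed rank, and it uses three gradient evaluations per step. For noise of rank $k$, we show that the optimal number of steps over all nonnegative learning rate rules is $\tilde\Theta(\min\{\sqrt k\,\epsilon^{-3},\epsilon^{-4}\})$. The lower bound holds even for rules that know the objective. For noise of fixed rank with a bounded $p$-th moment, $p\ge2$, the optimal rate is $\tilde\Theta(T^{-(p-1)/(3p-2)})$. In contrast, rules that are fixed before the current sample is drawn, or that only rescale by its gradient norm, cannot improve on $T^{-1/4}$.

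## 1 Introduction

Stochastic gradient descent (SGD) minimizes $F(x)=\mathbb E f(x;\xi)$ by iterating
$$x_{t+1}=x_t-\eta_tg_t,\qquad g_t=\nabla f(x_t;\xi_t),\qquad \eta_t\ge0. \tag{1}$$
The only design choice is the learning rate $\eta_t$. For smooth nonconvex $F$, a tuned constant reaches gradient norm $O(T^{-1/4})$ in $T$ steps [GL13].

Many methods compute $\eta_t$ from the observed gradients. Jiang, Kavis and Mokhtari [JKM25] proposed GALA, in which an online learner raises or lowers $\eta_t$ according to gradient alignment and a local curvature estimate. For a normalized momentum variant they prove the rate $\tilde O(T^{-1/4})$. However, GALA evaluates one sample at two points and assumes that the resulting Lipschitz estimates are bounded. With access of this kind, methods that change the update *direction* attain $T^{-1/3}$ [FLLZ18, CO19]. This leaves three questions.

1. **Speed:** Can the learning rate alone improve the convergence rate of SGD?
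2. **Signal:** Is gradient alignment provably more useful than the gradient norms used by AdaGrad-type rules?
3. **Limits:** What is the best rate that any learning rate rule can attain?

**Our contributions:** We answer all three questions for the update (1). Let $L$ be the smoothness constant, $\Delta$ the initial gap, $\sigma$ the noise level and $\epsilon$ the target gradient norm. Write $\kappa=\max\{1,\sigma/\epsilon\}$.

1. We give an alignment rule that makes the noise of successive steps cancel. For bounded noise of rank $k$, it needs $\tilde O(L\Delta\sqrt k\,\kappa/\epsilon^2)$ steps (Theorem 4.1). In particular, plain SGD attains $\tilde O(T^{-1/3})$ in every fixed dimension.
2. We prove that schedules, AdaGrad-Norm, clipping, normalization and SGD-GALA all need $\Omega(L\Delta\kappa^2/\epsilon^2)$ steps, already for additive bounded noise of rank 12 (Theorem 5.1(b)).
3. We prove matching lower bounds for all rules, including rules that know $F$ (Theorem 5.1(a),(c)). With only a variance bound, no rule improves on $T^{-1/4}$. For noise of fixed rank, any moment beyond the second suffices to improve it.

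| Rules | Noise | Optimal number of steps, in units of $L\Delta/\epsilon^2$ |
|---|---|---|
| norm-based | bounded, rank $k\ge12$ | $\Theta(\kappa^2)$ |
| all | bounded, rank $k$ | $\tilde\Theta(\min\{\sqrt k\,\kappa,\kappa^2\})$ |
| all | bounded $p$-th moment, fixed rank | $\tilde\Theta(\kappa^{p/(p-1)})$ |

In the table, $\tilde\Theta$ hides only a factor $\sqrt{\log(2\kappa)}$.

### 1.1 Related work

**Adaptive and parameter-free methods.** AdaGrad-Norm [WWB20] and parameter-free methods [AK24, KJ24, ZYA+26] recover the rate of tuned SGD with less prior knowledge. Hypergradient descent [BCR+18] and online learning-guided rules [ZCO19, JKM25] use inner products of gradients. To our knowledge, no earlier rule for (1) has a guarantee better than $T^{-1/4}$ under first-order smoothness alone.

**Acceleration by step sizes.** In deterministic convex optimization, schedules alone accelerate gradient descent [AP25]. Their limits are studied in [MC26], and adaptive steps do better still [Ada26]. We ask the analogous question for variance reduction.

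**Variance reduction and lower bounds.** SPIDER [FLLZ18] and STORM [CO19] attain the complexity $\epsilon^{-3}$, which is optimal under mean-squared smoothness [ACD+23]. The $\epsilon^{-4}$ bound of [ACD+23] uses samples that are not smooth. The closest lower bound to ours is that of Drori and Shamir [DS20]. They prove $\Omega(\epsilon^{-4})$ for SGD, including step sizes computed from norms and inner products of the observed vectors, using noise that takes a new direction at each step. We allow the rule to know the objective, and we obtain the dependence on the rank and on the moments of the noise.

**Vector balancing.** Our rule draws on herding [Wel09], online thinning [DFGR19], the self-balancing walk [ALS21, DM24] and error feedback [SFD+14]. The closest use of these ideas in optimization is GraB [LGD22], which balances gradients to reorder a finite dataset between passes. In our setting each sample arrives once, in an order that cannot be changed.

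## 2 Preliminaries

Let $F:\mathbb R^d\to\mathbb R$ satisfy $F(x_0)-\inf F\le\Delta$. The stochastic gradients are unbiased, with noise $\nu(x;\xi)=\nabla f(x;\xi)-\nabla F(x)$.

**Assumption 2.1.** For all $x,y$, we have $\mathbb E\|\nabla f(x;\xi)-\nabla f(y;\xi)\|^2\le L^2\|x-y\|^2$.

**Assumption 2.2.** For some $p\in[2,\infty]$ and all $x$, we have $(\mathbb E\|\nu(x;\xi)\|^p)^{1/p}\le\sigma$. For $p=\infty$ this means $\|\nu(x;\xi)\|\le\sigma$ almost surely.

**Assumption 2.3.** For all $x$, the eigenvalues of the covariance of $\nu(x;\xi)$, excluding the $k\ge1$ largest, sum to at most $\sigma_\perp^2\le\sigma^2$.

Assumption 2.1 implies that $F$ is $L$-smooth. Assumption 2.3 always holds with $k=d$ and $\sigma_\perp=0$. The leading eigenspace is unknown and may vary with $x$. We say that the noise has *rank* $k$ when $\sigma_\perp=0$. Throughout, $q=p/(p-1)\in[1,2]$.

### 2.1 Background: learning rate rules

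A *learning rate rule* is any choice of $\eta_t\ge0$ that does not look at future samples. Formally, there is a filtration $(\mathcal H_t)$ such that $\xi_t$ is independent of $\mathcal H_t$, and $(\xi_t,\eta_t)$ is $\mathcal H_{t+1}$-measurable. A rule may use memory, randomness, extra oracle calls, or full knowledge of the problem.

A rule is *norm-based* if $\eta_t=\varphi_t(\|g_t\|)$, where the function $\varphi_t$ is $\mathcal H_t$-measurable, $\varphi_t(r)$ is nonincreasing, and $r^2\varphi_t(r)$ is nondecreasing. This class contains AdaGrad-Norm, clipping and normalization. Taking $\varphi_t$ constant, it also contains every rule that fixes $\eta_t$ before $\xi_t$ is drawn, such as SGD-GALA [JKM25, Algorithm 1] with any online learner that uses only past losses.

## 3 Learning rate selection by online regression

Consider $m$ consecutive steps during which the gradient stays close to a known vector $v$. Write $\eta_t=\eta w_t$ and $r_t=g_t-v$. Then
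$$x_t-x_0=-\eta\Big(\sum_{s<t}w_s\Big)v-\eta e_t,\qquad e_t=\sum_{s<t}w_sr_s .$$
The first term is a gradient step, and $e_t$ is the accumulated noise. With constant weights, $\|e_m\|$ is of order $\sigma\sqrt m$. The signal $m\epsilon$ dominates only when $m\gtrsim\kappa^2$, which leads to the complexity $\epsilon^{-4}$.

To stop this growth, we lower $w_t$ when $r_t$ is aligned with $e_t$ and raise it otherwise:
$$w_t=\mathrm{clip}_{[1/2,\,3/2]}\big(1-\gamma\langle r_t,e_t\rangle\big),\qquad e_{t+1}=e_t+w_tr_t,\qquad e_0=0. \tag{2}$$
Without the clipping, $\gamma e_t$ is the iterate of online gradient descent on the losses $\theta\mapsto\frac12(1-\langle r_t,\theta\rangle)^2$, and $w_t$ is its residual.

The difficulty is that the $r_t$ are neither centered nor independent, since $v$ is inexact and $x_t$ depends on earlier weights. The next lemma therefore allows arbitrary perturbations. Its proof is in Appendix A.

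**Lemma 3.1.** *Let $n_0,\dots,n_{m-1}$ be i.i.d. with mean zero and $\|n_t\|\le R$. Suppose that the eigenvalues of their covariance, excluding the $k$ largest, sum to at most $\sigma_\perp^2$. Let $r_t=n_t+b_t$, where the $b_t$ are arbitrary random vectors. Set $\ell=\log(2m^3)$ and $\gamma=1/(16R^2\ell)$. Then (2) satisfies, for every $t\le m$,*
$$\mathbb E\|e_t\|^2\le40kR^2\ell+4m\sigma_\perp^2+25m\sum_{s<t}\mathbb E\|b_s\|^2 .$$

The leading $k$ directions now contribute only logarithmically in $m$. Algorithm 1 combines (2) with a recursive estimate of the gradient and a factor $\chi_t$ that damps outliers. In it, $c>0$ is a small absolute constant.

> **Algorithm 1: Balanced SGD**
>
> **Input:** $x_0$, epoch length $m$, number of epochs $J$, threshold $\tau$, initial batch size $B$.
>
> Set $\eta=c/(Lm)$ and $\ell=\log(2m^3)$. Let $v_0$ be the average of $B$ stochastic gradients at $x_0$.
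>
> **For** $j=0,\dots,J-1$:
>
> 1. Set $\tau_j=\tau+\|v_j\|$, $\gamma_j=1/(64\tau_j^2\ell)$ and $e=0$.
> 2. **For** $t=jm,\dots,(j+1)m-1$:
>    - Compute $g_t=\nabla f(x_t;\xi_t)$, $\chi_t=\min\{1,\tau_j/\|g_t-v_j\|\}$ and $r_t=\chi_t(g_t-v_j)$.
>    - Set $w_t=\mathrm{clip}_{[1/2,3/2]}(1-\gamma_j\langle r_t,e\rangle)$ and $\eta_t=\eta\chi_tw_t$.
>    - Update $x_{t+1}=x_t-\eta_tg_t$ and $e\leftarrow e+w_tr_t$.
> 3. Write $\bar x_j=x_{jm}$. Draw fresh samples $\xi'_1,\dots,\xi'_m$ and set
> $$v_{j+1}=\frac1m\sum_{i=1}^m\Big[\nabla f(\bar x_{j+1};\xi'_i)+\Big(1-\frac1m\Big)\big(v_j-\nabla f(\bar x_j;\xi'_i)\big)\Big].$$

**Remark 3.1.** The method takes $T=Jm$ steps of the form (1) and evaluates $3T+B$ gradients. Its oracle cost per step equals that of SGD-GALA.

**Remark 3.2.** Line 3 is the STORM estimator [CO19], and Algorithm 1 does not improve on the oracle complexity of STORM. The new point is that the iterate never moves along $v_j$. One nonnegative scalar per step suffices to pass the accuracy of $v_j$ to a trajectory made of raw stochastic gradients.

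## 4 Convergence analysis

Let $\beta=\sigma^p/\tau^{p-1}$, with $\beta=0$ when $p=\infty$. The following theorem is proved in Appendix B.

**Theorem 4.1.** *Suppose that Assumptions 2.1–2.3 hold, $\tau\ge\sigma/c$ and $m^2\ge k\ell/c^2$. Then Algorithm 1 satisfies*
$$\frac1J\sum_{j<J}\mathbb E\|\nabla F(\bar x_j)\|^2=O\Big(\frac{L\Delta}J+\frac{k\ell\tau^2}{m^2}+\frac{\sigma_\perp^2}m+\beta^2+\frac{\sigma^2}B\Big). \tag{3}$$
*In particular, for $\epsilon^2\le L\Delta$, suitable parameters make the left side at most $\epsilon^2$ with $B=O(\kappa^2)$ and*
$$T=O\Big(\frac{L\Delta}{\epsilon^2}\Big[\kappa^{q}\sqrt{k\log(2k\kappa)}+\frac{\sigma_\perp^2}{\epsilon^2}\Big]\Big). \tag{4}$$
*All hidden constants are absolute.*

For bounded noise of rank $k$ and $\epsilon\le\sigma$, this is the rate $\tilde O((L\Delta\sigma\sqrt k/T)^{1/3})$. For finite $p$ the exponent is $(p-1)/(3p-2)$. This exponent is familiar from heavy-tailed noise with $p\le2$ [ZKV+20], where it reaches $1/4$ at $p=2$. With alignment, the same formula continues to hold for all $p>2$.

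## 5 Lower bounds

Our hard problems have additive noise, $f(x;\xi)=F(x)+\langle\xi,x\rangle$, with $F$ being $L$-smooth. Every sample is therefore $L$-smooth, and every local Lipschitz estimate is at most $L$.

**Theorem 5.1.** *There are absolute constants $c_1,C_1>0$ such that the following holds whenever $L\Delta\ge C_1\epsilon^2$. In each case below there is one problem with additive noise, $x_0=0$ and gap at most $\Delta$, with the following property. For every rule in the stated class and every $T\le c_1ML\Delta/\epsilon^2$, with probability at least $1/2$,*
$$\|\nabla F(x)\|\ge4\epsilon\quad\text{for all }x\in\mathrm{span}\{g_0,\dots,g_{T-1}\}.$$

- *(a) All rules; $\|\xi\|\le\sigma$ and rank $k$; $M=\min\{\sqrt k\,\kappa,\kappa^2\}$.*
- *(b) Norm-based rules; $\|\xi\|\le\sigma$ and rank $12$; $M=\kappa^2$.*
- *(c) All rules; Assumption 2.2 and rank one; $M=\kappa^q$.*

The span contains every iterate and every average of iterates. The dimension of the problem is the rank plus $O(L\Delta/\epsilon^2)$.

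The proof, in Appendix C, uses a chain of coordinates that must be activated in order, as in [CDHS20]. A chain alone is not enough, because a rule could cross a link with one long step and cancel the noise afterwards. We add a coordinate that tracks an upper quantile of the noise displacement, and a new link opens only when this coordinate is small. Each link then requires a constant total learning rate from short steps taken at small displacement. A potential argument limits how fast that total can grow.

**Corollary 5.2.** *Let $p=\infty$ and $L\Delta\ge C_1\epsilon^2$. Over problems of arbitrary dimension satisfying Assumptions 2.1–2.3, the minimax number of SGD steps needed to output an iterate with $\mathbb E\|\nabla F\|\le\epsilon$ is*
$$\frac{L\Delta}{\epsilon^2}\,\min\Big\{\kappa^2,\ \sqrt k\,\kappa+\frac{\sigma_\perp^2}{\epsilon^2}\Big\},$$
*up to absolute constants and a factor $\sqrt{\log(2\kappa)}$.*

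*Proof.* A constant learning rate needs $O(L\Delta\kappa^2/\epsilon^2)$ steps [GL13]. If the second term of the minimum is smaller, then $k\le\kappa^2$ and we use (4). For the lower bound, apply Theorem 5.1(a) twice: with noise level $\sigma$ and rank $k$, and with noise level $\sigma_\perp$ and rank at least $\sigma_\perp^2/\epsilon^2$. Both problems satisfy the assumptions. ∎

## 6 Conclusion

A learning rate chosen by gradient alignment can reduce variance, and it improves the rate of plain SGD from $T^{-1/4}$ to nearly $T^{-1/3}$. The possible gain is determined by the rank and the moments of the noise, and norm-based rules cannot obtain it.

Our rule uses problem parameters. A factor $\sqrt{\log(2\kappa)}$ remains between the bounds, and for $2<p<\infty$ we have not determined the optimal dependence on $k$. The lower bounds concern the update (1), so they do not cover momentum or negative learning rates.

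# Appendix

Below, $C$ denotes an absolute constant that may change from line to line and does not depend on $c$.

## A Proof of Lemma 3.1

We compare (2) with the process that has no perturbation and no clipping:
$$\bar w_t=1-\gamma\langle n_t,\bar e_t\rangle,\qquad \bar e_{t+1}=\bar e_t+\bar w_tn_t=(I-\gamma n_tn_t^\top)\bar e_t+n_t,\qquad\bar e_0=0 .$$
Note that $\gamma R^2\le1$, that $n_t$ is independent of $\bar e_t$, and that $\mathbb E\bar e_t=0$ by induction. Step 1 uses the covariance recursion of least-mean-squares [BM13], and Step 2 adapts the analysis of self-balancing walks [ALS21, DM24].

**Step 1: second moments.** Let $\Sigma=\mathbb En_tn_t^\top$ and $S_t=\mathbb E\bar e_t\bar e_t^\top$. Then
$$S_{t+1}=\mathbb E\big[(I-\gamma n_tn_t^\top)S_t(I-\gamma n_tn_t^\top)\big]+\Sigma .$$
Since $(I-\gamma n_tn_t^\top)^2\preceq I-\gamma n_tn_t^\top$, induction gives $S_t\preceq I/\gamma$. Hence $\gamma^2n_t^\top S_tn_t\le1$, and expanding the recursion gives
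$$S_{t+1}\preceq S_t-\gamma(\Sigma S_t+S_t\Sigma)+2\Sigma .$$
Let $P$ project onto the orthogonal complement of $k$ leading eigenvectors of $\Sigma$. Since $P\Sigma=\Sigma P\succeq0$, we get $\operatorname{tr}(PS_{t+1})\le\operatorname{tr}(PS_t)+2\sigma_\perp^2$. Therefore
$$\mathbb E\|\bar e_t\|^2\le k/\gamma+2m\sigma_\perp^2. \tag{5}$$
We also have a deterministic bound. Since
$$\gamma\|\bar e_{t+1}\|^2-\gamma\|\bar e_t\|^2\le2\bar w_t(1-\bar w_t)+\bar w_t^2\le1,$$
it holds that $\gamma\|\bar e_t\|^2\le m$.

**Step 2: the weights $\bar w_t$ rarely leave $[1/2,3/2]$.** We claim that
$$\mathbb E\exp\langle u,\bar e_t\rangle\le\exp(\|u\|^2/\gamma)\quad\text{whenever }\|u\|\le1/(2R).$$
This holds at $t=0$. For the induction step, put $a=\langle u,n_t\rangle\in[-\frac12,\frac12]$ and $u'=u-\gamma an_t$. Then $\langle u,\bar e_{t+1}\rangle=a+\langle u',\bar e_t\rangle$ and $\|u'\|^2\le\|u\|^2-\gamma a^2$. Conditioning on $n_t$ and using $e^{a-a^2}\le1+a$, we obtain
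$$\mathbb E\exp\langle u,\bar e_{t+1}\rangle\le e^{\|u\|^2/\gamma}\,\mathbb Ee^{a-a^2}\le e^{\|u\|^2/\gamma},$$
which proves the claim.

Now condition on $n_t$ and take $u=\pm n_t/(4R^2)$. Markov's inequality gives
$$\mathbb P\big(|\bar w_t-1|>\tfrac12\big)\le2\exp\Big(\frac1{16\gamma R^2}-\frac1{8\gamma R^2}\Big)=2e^{-\ell}=m^{-3}.$$
So the event $\mathcal E$ that $\bar w_t\in[\frac12,\frac32]$ for all $t<m$ has probability at least $1-m^{-2}$.

**Step 3: stability on $\mathcal E$.** Let $d_t=e_t-\bar e_t$ and $\delta_t=w_t-\bar w_t$. Then $|\delta_t|\le1$ and $d_{t+1}=d_t+\delta_tn_t+w_tb_t$. The weight $w_t$ is the projection of $\bar w_t-\gamma(\langle n_t,d_t\rangle+\langle b_t,e_t\rangle)$ onto an interval containing $\bar w_t$. Thus
$$\delta_t\big(\langle n_t,d_t\rangle+\langle b_t,e_t\rangle\big)\le-\delta_t^2/\gamma .$$
Using $\|n_t\|^2\le1/\gamma$ and $e_t=d_t+\bar e_t$, we find
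$$\begin{aligned}\|d_t+\delta_tn_t\|^2&\le\|d_t\|^2-\delta_t^2/\gamma-2\delta_t\langle b_t,d_t\rangle-2\delta_t\langle b_t,\bar e_t\rangle\\&\le(\|d_t\|+\|b_t\|)^2+\gamma\langle b_t,\bar e_t\rangle^2\\&\le(\|d_t\|+\|b_t\|)^2+m\|b_t\|^2 .\end{aligned}$$
Induction with the triangle inequality, followed by Cauchy–Schwarz, yields
$$\|d_t\|\le\frac52\sum_{s<t}\|b_s\|+\Big(m\sum_{s<t}\|b_s\|^2\Big)^{1/2}\le\frac72\Big(m\sum_{s<t}\|b_s\|^2\Big)^{1/2}.$$

Outside $\mathcal E$ we use $\|e_t\|\le\frac32(mR+\sum_{s<t}\|b_s\|)$. In both cases,
$$\|e_t\|^2\le2\|\bar e_t\|^2+\tfrac92m^2R^2\mathbf 1_{\mathcal E^c}+25m\sum_{s<t}\|b_s\|^2 .$$
Taking expectations and using (5) and $\frac92\le8k\ell$ completes the proof. ∎

## B Proof of Theorem 4.1

Let $h=\eta m=c/L$ and $V=k\ell\tau^2/m^2+\sigma_\perp^2/m+\beta^2$. All second moments below are finite, because $\eta_t\le3\eta/2$.

**Step 1: an epoch is an approximate gradient step.** Condition on the history at the start of epoch $j$, and number its steps $0,\dots,m-1$. Write $\bar x=\bar x_j$, $v=v_j$ and $G=\nabla F(\bar x)$. Since $\chi_tg_t=v+r_t-(1-\chi_t)v$, we have
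$$x_t-\bar x=-h(\omega_tG+\zeta_t),$$
where
$$\omega_t=\frac1m\sum_{s<t}w_s,\qquad\zeta_t=\omega_t(v-G)+\frac{e_t}m-\frac1m\sum_{s<t}w_s(1-\chi_s)v .$$
Here $0\le\omega_t\le\frac32$ and $\omega_m\ge\frac12$. Define $U=\max_{t\le m}\mathbb E\|\zeta_t\|^2$ and $X=L^2\max_{t\le m}\mathbb E\|x_t-\bar x\|^2$. Then
$$X\le c^2(5\|G\|^2+2U). \tag{6}$$

The vectors $\nu_t=\nu(\bar x;\xi_t)$ are i.i.d., and
$$g_t-v=\nu_t+\big(g_t-\nabla f(\bar x;\xi_t)\big)+(G-v). \tag{7}$$
By Assumption 2.1, the middle term has second moment at most $X$.

Let $\Pi$ be the projection onto the ball of radius $\tau_j$, so that $r_t=\Pi(g_t-v)$. Put $n_t=\Pi(\nu_t)-\mathbb E\Pi(\nu_t)$. These vectors are i.i.d., centered and bounded by $R=2\tau_j$. For any orthogonal projection $P$ we have $\mathbb E\|Pn_t\|^2\le\mathbb E\|P\nu_t\|^2$, so the eigenvalue condition of Lemma 3.1 holds. Moreover,
$$\|\mathbb E\Pi(\nu_t)\|\le\mathbb E\big[\|\nu_t\|\mathbf 1\{\|\nu_t\|>\tau\}\big]\le\beta .$$
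As $\Pi$ is nonexpansive, (7) shows that $b_t=r_t-n_t$ satisfies $\mathbb E\|b_t\|^2\le3(X+\|v-G\|^2+\beta^2)$. Lemma 3.1 now gives
$$\frac{\mathbb E\|e_t\|^2}{m^2}\le C\Big(V+\frac{k\ell}{m^2}\|v\|^2+X+\|v-G\|^2\Big).$$
Next, $1-\chi_t\le\|g_t-v\|/\tau_j$ and $\tau_j\ge\max\{\tau,\|v\|\}$. Hence (7) also gives
$$\mathbb E(1-\chi_t)^2\|v\|^2\le3\Big(\frac{\sigma^2}{\tau^2}\|v\|^2+X+\|v-G\|^2\Big).$$
By hypothesis, both $k\ell/m^2$ and $\sigma^2/\tau^2$ are at most $c^2$. Combining the last two bounds with (6) and $\|v\|^2\le2\|G\|^2+2\|v-G\|^2$, we get
$$U\le C\big(V+\|v-G\|^2+c^2\|G\|^2+c^2U\big).$$
For small $c$, it follows that
$$U\le C\big(V+\|v-G\|^2+c^2\|G\|^2\big),\qquad X\le Cc^2\big(V+\|v-G\|^2+\|G\|^2\big). \tag{8}$$

**Step 2: descent.** We have $\langle G,\omega_mG+\zeta_m\rangle\ge\frac14\|G\|^2-\|\zeta_m\|^2$. By smoothness and (8), for small $c$,
$$\mathbb EF(x_m)-F(\bar x)\le-\frac h4\|G\|^2+hU+\frac X{2L}\le-\frac h5\|G\|^2+Ch\big(V+\|v-G\|^2\big).$$
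Now remove the conditioning. Let $E_j=\mathbb E\|v_j-\nabla F(\bar x_j)\|^2$. Let $\bar E$ and $\bar G$ be the averages over $j<J$ of $E_j$ and $\mathbb E\|\nabla F(\bar x_j)\|^2$, respectively. Summing over epochs gives
$$\bar G\le\frac{5L\Delta}{cJ}+C(V+\bar E). \tag{9}$$

**Step 3: the estimator.** By line 3 of Algorithm 1, the error of $v_{j+1}$ is $(1-\frac1m)$ times the error of $v_j$, plus the average of the $m$ conditionally independent, centered vectors
$$\tfrac1m\nu(\bar x_{j+1};\xi'_i)+\big(1-\tfrac1m\big)\big(\nu(\bar x_{j+1};\xi'_i)-\nu(\bar x_j;\xi'_i)\big).$$
Therefore
$$E_{j+1}\le\Big(1-\frac1m\Big)E_j+\frac{2\sigma^2}{m^3}+\frac{2L^2}m\mathbb E\|\bar x_{j+1}-\bar x_j\|^2,\qquad E_0\le\frac{\sigma^2}B .$$
Unrolling, averaging and applying (8), we obtain
$$\bar E\le\frac{\sigma^2}B+\frac{2\sigma^2}{m^2}+Cc^2(V+\bar E+\bar G).$$
Since $\sigma^2/m^2\le V$, for small $c$ this gives $\bar E\le C(\sigma^2/B+V+c^2\bar G)$. Substituting into (9) and fixing $c$ small enough proves (3).

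For (4), let $A\ge1/c$ be a large absolute constant. Take $\tau=A\epsilon\kappa^q$, so that $\tau\ge\sigma/c$ and $\beta\le\epsilon/A$. Take $J=\lceil AL\Delta/\epsilon^2\rceil$ and $B=\lceil A\kappa^2\rceil$. Let $m$ be the smallest positive integer with
$$m^2\ge A^3k\kappa^{2q}\log(2m^3)\quad\text{and}\quad m\ge A\sigma_\perp^2/\epsilon^2 .$$
Each term in (3) is then at most $\epsilon^2/A$, and $T=Jm$ satisfies (4). ∎

## C Proof of Theorem 5.1

We first work with a normalized problem that has a chain of length $N\ge4$ and noise level $\bar\sigma$. In Steps 3–5, $\bar\sigma$ exceeds a large absolute constant.

**Step 1: the objective.** Let $\psi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Define
$$\Psi(t)=\psi(t-2),\qquad\phi(t)=1-\psi\big(\tfrac{t+2}4\big),\qquad P(t)=-5\int_0^t\min\{|s|,1,(4-s)_+\}\,ds,$$
$$\Theta(t)=\int_0^t\mathrm{clip}_{[0,1]}(2-s)\,ds,\qquad\omega(t)=\int_0^t\mathrm{clip}_{[-25,1]}(s)\,ds .$$
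Let $H(y)=\|y\|^2/2$ for $\|y\|\le1$, and $H(y)=\|y\|-\frac12$ otherwise.

The variable is $x=(z,y,u)\in\mathbb R^N\times\mathbb R^k\times\mathbb R$, and the noise acts only on $y$. With the conventions $z_0=3$ and $z_{N+1}=0$, put
$$W=H(y)+\omega(u-H(y)),\qquad\Gamma=1-\psi(W-1),\qquad S=\sum_{i=1}^N\Psi(z_{i-1})\phi(z_i),$$
$$F_0(x)=\sum_{i=1}^N\big[P(z_i)+\phi(z_i)\Psi(z_{i+1})\big]+\Gamma\,\Theta(S)+30W .$$
We have $0\le\psi'\le\frac32$ and $0\le\Theta(S)\le\frac32$. So for some $\theta_i\in[0,2]$ and $\mu\in[27,30]$, depending on $x$,
$$\partial_{z_i}F_0=P'(z_i)+\phi'(z_i)\big[\Psi(z_{i+1})+\Gamma\,\Theta'(S)\Psi(z_{i-1})\big]+\theta_i\Psi'(z_i), \tag{10}$$
$$\nabla_yF_0=\mu\big(1-\omega'(u-H)\big)\nabla H,\qquad\partial_uF_0=\mu\,\omega'(u-H). \tag{11}$$
Since $\Psi'$ is supported on $[2,3]$, where $P'=-5$, we have $-6\le\partial_{z_i}F_0\le0$. Also $\|\nabla_yF_0\|\le780$.

We say that the gate is *open* if $\Gamma>0$. In that case $W<2$, so
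$$\|y\|<2.5\quad\text{and}\quad-2<u<4.5 . \tag{12}$$

**Lemma C.1.** *$F_0$ is $L_0$-smooth for an absolute constant $L_0$, and $F_0(0)-\inf F_0\le16N$. If $z_N=0$, then $\|\nabla F_0(x)\|\ge1/4$.*

*Proof.* The first sum in $F_0$ and the sum $S$ couple only neighboring coordinates, so their gradients are $C$-Lipschitz. Since $S\ge0$, this implies $\|\nabla S\|^2\le CS$. As $\Theta'$ vanishes on $[2,\infty)$, the function $\Theta(S)$ has a bounded, $C$-Lipschitz gradient. The same holds for $W$ and $\Gamma$. Both $\Gamma$ and $\Theta(S)$ are bounded, so $F_0$ is smooth with an absolute constant. The gap follows from $F_0(0)=\frac12$ and $F_0\ge-15N$.

Suppose that $z_N=0$ and $\|\nabla F_0\|<\frac14$. By (11), $|\omega'(u-H)|<\frac12$ and $\|\nabla H\|<1$. Hence $W<1$ and $\Gamma=1$.

By (10), $\partial_{z_i}F_0\le-2$ when $z_i\in(-\infty,-1]\cup[1,3]$. So each $z_i$ is either *small* ($|z_i|<1$) or *large* ($z_i>3$). For small $z_i$ we have $\phi'(z_i)\le-\frac9{32}$ and $\Psi'(z_i)=0$, so (10) shows that $z_{i+1}$ is not large.

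Let $i$ be the first small coordinate. All later coordinates are small, so $S=\phi(z_i)\le1$ and $\Theta'(S)=1$. Then (10) gives $\partial_{z_i}F_0\le-\frac9{32}$, a contradiction. ∎

**Step 2: trajectories.** Start SGD at $0$. Since $\eta_t\ge0$, every $z_i$ is nondecreasing in time. By (10) and induction, $z_i$ can leave $0$ only at a step where $z_{i-1}>2$ and the gate is open. Call this step $t_i$. Then $t_1<t_2<\cdots$, and because $|\partial_{z_i}F_0|\le6$,
$$\sum_{t_i\le t<t_{i+1}}\eta_t\ge\frac13 . \tag{13}$$
Let $\mathcal A$ be the event $t_{N-1}<T$. On $\mathcal A$, the first $T$ steps contain $N-2$ complete intervals $[t_i,t_{i+1})$. Outside $\mathcal A$, the vectors $g_0,\dots,g_{T-1}$ have zero $z_N$-coordinate, so Lemma C.1 applies throughout their span. It therefore suffices to show that $\mathbb P(\mathcal A)\le\frac12$.

**Step 3: case (c).** Let $k=1$ and $\pi=(1600/\bar\sigma)^q$. Take $\xi=800(1-\pi)/\pi$ with probability $\pi$, and $\xi=-800$ otherwise. This noise is centered, and its $L^p$ norm is at most $1600\pi^{-1/q}=\bar\sigma$.

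A step with $\xi_t=-800$ increases $y$ by at least $20\eta_t$. If an interval $[t_i,t_{i+1})$ contained only such steps, then by (13) $y$ would increase by more than $5$, contradicting (12). Thus every interval contains a rare sample. By Markov's inequality, $\mathbb P(\mathcal A)\le T\pi/(N-2)$, which is at most $\frac12$ for $T\le N\bar\sigma^q/C$.

**Step 4: every link needs quiet steps.** For (a) and (b), let $\xi$ be uniform on the sphere of radius $\bar\sigma$ in $\mathbb R^k$. Write
$$g_t^y=\nabla_yF_0(x_t)+\xi_t,\qquad\rho_t=\|y_t\|,\qquad s_t=\eta_t\|g_t^y\| .$$
Then $\frac12\eta_t\bar\sigma\le s_t\le\frac32\eta_t\bar\sigma$. Set $Y=36$, and call step $t$ *quiet* if $\rho_t\le Y$ and $s_t\le4Y$. Let $I_t$ be the indicator of this event.

**Lemma C.2.** *On every trajectory, each complete interval satisfies $\sum_{t_i\le t<t_{i+1}}\eta_tI_t\ge1/140$.*

*Proof.* Let $\Phi_t=u_t+240\rho_t/\bar\sigma$. By (12), $\Phi_t\in[-2,5]$ when the gate is open. By (11), we always have $u_{t+1}\ge u_t-30\eta_t$. The second term of $\Phi_t$ falls by at most $360\eta_t$ in one step. We claim that
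$$u_t\le10\quad\Longrightarrow\quad\Phi_{t+1}-\Phi_t\ge30\eta_t-420\eta_tI_t. \tag{14}$$
There are three cases.

- If the step is quiet, the claim follows from the two bounds just stated.
- If $\rho_t>Y$, then $u_t-H(y_t)\le-25$. So $u$ increases by at least $675\eta_t$.
- If $\rho_t\le Y$ and $s_t>4Y$, then $\rho_{t+1}-\rho_t\ge s_t/2\ge\eta_t\bar\sigma/4$. So the second term increases by at least $60\eta_t$.

Next, $u_t>10$ implies $\Phi_{t+1}\ge9$. Indeed, if $u_t\le H(y_t)$, then $u$ does not decrease. Otherwise $\rho_t\le2u_t$, and
$$\Phi_{t+1}\ge u_t-30\eta_t+\frac{240}{\bar\sigma}\Big(\frac{\eta_t\bar\sigma}2-2u_t\Big)\ge u_t\Big(1-\frac{480}{\bar\sigma}\Big)\ge9 .$$

If $u_t\le10$ throughout the interval, then (13) and (14) give $7\ge10-420\sum\eta_tI_t$. Otherwise, sum (14) over the steps of the interval after the last one with $u_t>10$. This gives $5-9\ge-420\sum\eta_tI_t$. Both cases imply the lemma. ∎

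**Step 5: quiet steps are short on average.**

**Lemma C.3.** *We have $\mathbb E\sum_{t<T}s_t^2I_t\le C(1+T\vartheta)$. Here $\vartheta=1/k+1/\bar\sigma^2$ for arbitrary rules, and $\vartheta=1/\bar\sigma^2$ for norm-based rules when $k=12$.*

*Proof.* Let $a_t$ be the cosine of the angle between $g_t^y$ and $y_t$, using a fixed unit vector in place of $y_t$ if $y_t=0$. This quantity does not depend on $\eta_t$, and
$$\rho_{t+1}^2=\rho_t^2-2s_t\rho_ta_t+s_t^2 .$$

*Arbitrary rules.* Let $Q_t=\min\{\rho_t^2,25Y^2\}$. We always have $\rho_{t+1}^2\ge(1-a_t^2)\rho_t^2$, so $Q_{t+1}-Q_t\ge-25Y^2a_t^2$. In a quiet step the cap is inactive, and $Q_{t+1}-Q_t\ge s_t^2/2-2Y^2a_t^2$. Thus
$$\tfrac12s_t^2I_t\le Q_{t+1}-Q_t+25Y^2a_t^2 .$$
Since $\mathbb E[a_t^2\mid\mathcal H_t]\le4(780^2+\bar\sigma^2/k)/\bar\sigma^2$, summing over $t$ proves the first claim.

*Norm-based rules.* Put $D_t=1+\rho_t^2$, $\lambda=s_t/\sqrt{D_t}$ and $\tilde a=a_t\rho_t/\sqrt{D_t}$. Then
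$$D_{t+1}=D_t(1+\lambda^2)(1-\alpha),\qquad\alpha=\frac{2\lambda\tilde a}{1+\lambda^2}.$$
We use the identity $\frac1{1-\alpha}=1+\alpha+\frac{\alpha^2}{1-\alpha}$, together with $\alpha^2\le4\lambda^2a_t^2$ and $1-\alpha\ge(1-a_t^2)/2$. This gives
$$1-\frac{D_t}{D_{t+1}}\ge A_1(\lambda)\Big(1-\frac{8a_t^2}{1-a_t^2}\Big)-A_2(\lambda)\,\tilde a, \tag{15}$$
where $A_1(\lambda)=\frac{\lambda^2}{1+\lambda^2}$ and $A_2(\lambda)=\frac{2\lambda}{(1+\lambda^2)^2}\le2\sqrt{A_1(\lambda)}$.

Condition on $\mathcal H_t$. Because $\|\nabla_yF_0\|\le780$, we have
$$\|g_t\|^2=\big(\|\nabla F_0(x_t)\|^2+\bar\sigma^2\big)\big(1+O(1/\bar\sigma)\big),\qquad\|g_t^y\|=\bar\sigma\big(1+O(1/\bar\sigma)\big).$$
The two monotonicity conditions on $\varphi_t$ then give $\lambda=\bar\lambda(1+O(1/\bar\sigma))$ for an $\mathcal H_t$-measurable $\bar\lambda$. The same relative error holds for $A_1(\lambda)$ and $A_2(\lambda)$.

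The direction of $g_t^y$ is the image of $\xi_t/\bar\sigma$ under a diffeomorphism of the unit sphere in $\mathbb R^{12}$ that is $O(1/\bar\sigma)$-close to the identity in $C^1$. Its density with respect to the uniform law is therefore $1+O(1/\bar\sigma)$. Under the uniform law, $\mathbb Ea_t=0$ and $a_t^2\sim\mathrm{Beta}(\frac12,\frac{11}2)$, so $\mathbb E\frac{a_t^2}{1-a_t^2}=\frac19$.

Writing $\bar A=A_1(\bar\lambda)\le1$, we obtain from (15) that
$$\mathbb E\Big[1-\frac{D_t}{D_{t+1}}\,\Big|\,\mathcal H_t\Big]\ge\frac{\bar A}9-\frac{C\sqrt{\bar A}}{\bar\sigma}\ge\frac{\bar A}{18}-\frac C{\bar\sigma^2}.$$
In a quiet step both $D_t$ and $\lambda$ are bounded by absolute constants, so $s_t^2I_t\le C\bar A/D_t$. Dividing the last display by $D_t\ge1$ gives
$$\mathbb E[s_t^2I_t]\le C\,\mathbb E\big[D_t^{-1}-D_{t+1}^{-1}\big]+C/\bar\sigma^2 .$$
Summing over $t$ proves the second claim. ∎

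Let $\bar M=\min\{\sqrt k\,\bar\sigma,\bar\sigma^2\}$ in case (a), and $\bar M=\bar\sigma^2$ in case (b). By Cauchy–Schwarz and Lemma C.3,
$$\mathbb E\sum_{t<T}\eta_tI_t\le\frac2{\bar\sigma}\sqrt{CT(1+T\vartheta)}\le C\Big(\sqrt{T/\bar M}+T/\bar M\Big).$$
On $\mathcal A$, the sum is at least $(N-2)/140$ by Lemma C.2. Markov's inequality gives $\mathbb P(\mathcal A)\le\frac12$ for $T\le N\bar M/C$.

**Step 6: rescaling.** Set
$$r=\frac{16L_0\epsilon}L,\qquad F(x)=16\epsilon r\,F_0(x/r),\qquad N=\Big\lfloor\frac{L\Delta}{4096L_0\epsilon^2}\Big\rfloor,\qquad\bar\sigma=\frac\sigma{16\epsilon},$$
and multiply the noise by $16\epsilon$. Then $F$ is $L$-smooth, its gap is at most $\Delta$, and $\|\nabla F\|\ge4\epsilon$ whenever $z_N=0$. We have $N\ge4$ if $C_1$ is large. The rescaling preserves both classes of rules, so Steps 3–5 prove the theorem when $\bar\sigma$ is large.

If $\bar\sigma$ is below the absolute threshold, then $M=O(1)$. For small $c_1$ we then have $T\le N-2$. Since $t_1<t_2<\cdots$, the event $\mathcal A$ is impossible, even without noise. ∎
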